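# When the Kuratowski Condition for Well-Posedness of Vector Quasivariational Inequalities Holds Generically at All Tilts and Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Liu characterized Levitin–Polyak well-posedness of a generalized vector quasivariational inequality through the Kuratowski measure of its approximate solution sets. We determine when their condition is generically redundant at all parameters at once. Suppose that the decision space is a separable infinite-dimensional Banach space and that its operators into the ordered space are compact for the order-unit seminorm, as happens for finitely many criteria. Let the operator map be upper semicontinuous with compact values in the uniform operator topology. Let the constraint map be Attouch–Wets continuous, or Mosco continuous in a reflexive space. After a generic bounded continuous perturbation, every linear tilt of the operator and every shift of the constraints then gives a problem that is well-posed as soon as it has approximate solutions of every accuracy. No monotonicity, convexity or coercivity is used. In the Attouch–Wets case, the assumptions of infinite dimension and order-unit compactness are necessary. We also extend the criterion of Peng and Liu to the weak operator topology and identify the ordering cones in Banach spaces for which this is possible.

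## 1. Introduction

Vector variational inequalities go back to Giannessi [1]. They have since been studied in infinite dimensions, with set-valued operators, and with constraints that depend on the unknown; see [2]. The generalized vector quasivariational inequality combines these features.

Well-posedness asks that approximate solutions accumulate at exact ones. For minimization it is due to Tykhonov [3] and, with inexact constraints, to Levitin and Polyak [4]. Furi and Vignoli [5] related it to the size of the approximate solution sets. Variational inequalities with functional constraints were treated in [6, 7]. For the generalized vector quasivariational inequality, Peng and Liu [8, Theorem 3.3] proved that Levitin–Polyak well-posedness holds exactly when the Kuratowski measure of the approximate solution sets tends to zero. They assumed the operator map $T$ upper semicontinuous and compact-valued, and the constraint map $S$ lower semicontinuous and closed. Related criteria cover quasi-equilibrium problems and inclusions [9, 10]. Dey and Reich [11] allow weakly compact values for scalar split problems in Hilbert spaces. In such results the Kuratowski condition remains to be verified, usually through compactness, coercivity or monotonicity.

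Generic well-posedness is known for minimization [12], sup-inf problems [13], and classes of equilibrium and fixed point problems [14–16]. For parametric minimization, Topalova and Zlateva [17] obtain well-posedness at a generic set of parameters. We know of no result of this kind that covers all parameters of a nonmonotone quasivariational inequality.

In this paper we improve the theorem of Peng and Liu in two ways. Section 2 contains the definitions and lemmas, and Section 3 contains the results.

Theorem 3.1 includes their theorem. It also allows $T$ to be upper semicontinuous and compact-valued only in the weak operator topology, under a condition (C1) on the cone. Proposition 3.2 shows that (C1) is necessary when the ordered space is a Banach space.

The main result, Theorem 3.3, removes the Kuratowski condition. It needs a separable infinite-dimensional space, a compactness condition (C2), the hypotheses of [8] in the uniform operator topology, and one of three further conditions on $S$. For a dense $G_\delta$ set of perturbations, the Kuratowski condition then holds for all tilts, all shifts and all functional constraints simultaneously. For constraints of obstacle type, only the operator has to be perturbed. Proposition 3.4 and Example 3.5 show that infinite dimension, (C2) and the further condition on $S$ cannot be omitted.

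Three ideas in the proof come from elsewhere. Moving along an infinite polygonal path to destroy fixed points is due to Klee [18]; see also Lin and Sternfeld [19]. Sending the members of a countable cover farther and farther out is modeled on Toruńczyk's approximation of maps by closed embeddings [20]. For unconstrained scalar problems in Hilbert space, our theorem is a uniform variant of that approximation. Stabilizing distances by Ramsey's theorem follows Brunel and Sucheston [21]. What has to be added is the treatment of moving nonconvex constraints, of the order, and of a space of tilts that may be nonseparable.

## 2. Preliminaries

Let $X$ be a real Banach space and $X_1\subset X$ a nonempty closed set. Let $g$ be a continuous map from $X_1$ to a metric space, let $K$ be a closed subset of that space, and suppose that $X_0=g^{-1}(K)$ is nonempty. Let $Y$ be a locally convex space and $C\neq Y$ a closed convex cone in $Y$, and fix $e\in\operatorname{int}C$. The maps $T:X_1\to 2^{L(X,Y)}$ and $S:X_1\to 2^X$ have nonempty values. We do not require $S(x)\subset X_1$. The problem is to find $x\in X_0$ with $x\in S(x)$ and $z\in T(x)$ such that
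$$z(y-x)\notin-\operatorname{int}C\quad\text{for all }y\in S(x).\tag{GVQVI}$$
Its solution set is $\overline X$.

We call $S$ *closed* if its graph is closed. It is *l.s.c.* if $x_n\to x$ and $y\in S(x)$ imply $y_n\to y$ for some $y_n\in S(x_n)$. An upper semicontinuous map with nonempty compact values is called *usco*. We give $L(X,Y)$ three topologies:

- $L_b$: uniform convergence on bounded sets;
- $L_s$: pointwise convergence;
- $L_w$: pointwise weak convergence.

An usco map into $L_b$ is usco into $L_s$, and an usco map into $L_s$ is usco into $L_w$. Usco maps send compact sets to compact sets. If $T$ is usco, $x_n\to x$ and $z_n\in T(x_n)$, then $(z_n)$ has a cluster point in $T(x)$.

Put $C^{*0}=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}$ and
$$\xi(y)=\min\{t:te-y\in C\}=\max_{\lambda\in C^{*0}}\lambda(y).$$
The function $\xi$ is continuous and sublinear, $\xi(y+te)=\xi(y)+t$, and $y\notin-\operatorname{int}C$ if and only if $\xi(y)\ge0$; see [2]. The *order-unit seminorm* and the associated operator seminorm are
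$$|y|_e=\max\{\xi(y),\xi(-y)\},\qquad \|z\|_e=\sup_{\|h\|\le1}|zh|_e .$$
The first is continuous and weakly lower semicontinuous, and $|\xi(y)-\xi(y')|\le|y-y'|_e$. The second is continuous on $L_b$. For $\varphi\in X^*$, we write $\varphi\otimes e$ for the operator $h\mapsto\varphi(h)e$.

The distance to a set $H$ is $d_H$. The Kuratowski measure $\mu(H)\in[0,\infty]$ is the infimum of the numbers $\delta>0$ such that finitely many sets of diameter at most $\delta$ cover $H$.

For $\epsilon>0$, let $\Omega(\epsilon)$ consist of the points $x\in X_1$ such that $x\in S(x)$ and, for some $z\in T(x)$, we have $\xi(z(y-x))\ge-\epsilon$ for all $y\in S(x)$. The approximate solution sets of [8] are
$$\Omega_1(\epsilon)=\{x\in\Omega(\epsilon):d_{X_0}(x)\le\epsilon\},\qquad \Omega_2(\epsilon)=\{x\in\Omega(\epsilon):d_K(g(x))\le\epsilon\}.$$

**Definition 2.1** ([8]). (GVQVI) is *type I Levitin–Polyak (LP) well-posed* if $\overline X\ne\emptyset$ and every sequence $x_n\in\Omega_1(\epsilon_n)$ with $\epsilon_n\to0$ has a subsequence converging to a point of $\overline X$. Replacing $\Omega_1$ by $\Omega_2$ defines *generalized type I LP well-posedness*.

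**Remark 2.2.** The two type II notions of [8] restrict the sequences further: for each $z\in T(x_n)$ there must be $w\in S(x_n)$ with $z(w-x_n)-\epsilon_ne\in-C$. The point $w=x_n$ always qualifies. Hence each type II notion equals the corresponding type I notion.

We also use a larger set that does not involve $g$ or $K$. Let $\Lambda(\epsilon)$ consist of the points $x\in X_1$ for which there are $z\in T(x)$ and $w\in S(x)$ with
$$\|w-x\|\le\epsilon,\qquad \xi(z(y-w))\ge-\epsilon(1+\|y-w\|)\quad\text{for all }y\in S(x).\tag{2.1}$$
Taking $w=x$ shows that $\Omega_i(\epsilon)\subset\Lambda(\epsilon)$ for $i=1,2$.

The order enters through two conditions.

**(C1)** Every weakly compact subset of $Y$ is totally bounded for $|\cdot|_e$.

**(C2)** Every $z\in L(X,Y)$ maps the unit ball of $X$ to a set that is totally bounded for $|\cdot|_e$.

**Remark 2.3.** Both conditions hold if $Y$ is finite-dimensional. More generally, they hold if $Y$ is a Banach space and $C^{*0}$ is norm compact. Examples are $H^1(0,1)$ and $C^1[0,1]$ with the pointwise order and $e=1$, where $|\cdot|_e$ is the supremum norm. By Schur's theorem, (C1) holds for every solid cone in $\ell^1$. If $X$ is reflexive, (C1) implies (C2).

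**Lemma 2.4.** *If a net $(y_i)$ lies in a $|\cdot|_e$-totally bounded set and converges weakly to $y$, then $|y_i-y|_e\to0$. In particular, under (C2) we have $|zh_n|_e\to0$ for every $z\in L(X,Y)$ and every weakly null sequence $(h_n)$ in $X$.*

*Proof.* Every subnet has a further subnet that is Cauchy for $|\cdot|_e$. Along it, weak lower semicontinuity gives $|y_i-y|_e\le\liminf_j|y_i-y_j|_e\to0$. ∎

**Lemma 2.5.** *Let $S$ be l.s.c. and closed. Suppose that $T$ is usco into $L_s$, or that $T$ is usco into $L_w$ and (C1) holds. If $x_n\in\Lambda(\epsilon_n)$, $\epsilon_n\to0$ and $x_n\to x\in X_0$, then $x\in\overline X$.*

*Proof.* Take $z_n,w_n$ as in (2.1). Then $w_n\to x$, so $x\in S(x)$. The set $W=T(\{x\}\cup\{x_n:n\ge1\})$ is compact, and $(z_n)$ has a cluster point $z\in T(x)$. For each $h\in X$, the set $Wh$ is weakly compact and hence bounded. The uniform boundedness principle gives $M=\sup_n\|z_n\|_e<\infty$.

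Let $y\in S(x)$ and choose $y_n\in S(x_n)$ with $y_n\to y$. Then
$$\xi(z_n(y-x))\ge-\epsilon_n(1+\|y_n-w_n\|)-M\|(y_n-w_n)-(y-x)\|,$$
and the right side tends to zero. The function $z'\mapsto\xi(z'(y-x))$ is continuous on $W$. This is clear for $L_s$, and for $L_w$ it follows from (C1) and Lemma 2.4. Therefore $\xi(z(y-x))\ge0$. ∎

In the main theorem, the l.s.c. closed map $S$ will satisfy one of the following conditions.

**(S1)** $X$ is reflexive, and $x_n\to x$, $w_n\in S(x_n)$, $w_n\rightharpoonup w$ imply $w\in S(x)$.

**(S2)** If $x_n\to x$, then $d_{S(x_n)}\to d_{S(x)}$ uniformly on bounded sets.

**(S3)** There is a convex cone $R$, containing a weakly null sequence of unit vectors, such that $S(x)+R\subset S(x)$ for all $x$.

Condition (S1), together with lower semicontinuity, is Mosco continuity. Condition (S2) is Attouch–Wets continuity and follows from Hausdorff continuity. Condition (S3) holds for obstacle constraints $S(x)=\{y:y\le\Psi(x)\}$ in $H_0^1(0,1)$ or in $L^r(0,1)$, $1<r<\infty$, with $\Psi:X_1\to X$ continuous.

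Suppose that $\dim X=\infty$. Every infinite-dimensional Banach space contains a normalized basic sequence, and every normalized weakly null sequence has a basic subsequence [22]. We may therefore fix unit vectors $u_k\in X$ and functionals $u_k^*\in X^*$ with $u_k^*(u_l)=\delta_{kl}$ and $\|u_k^*\|\le L$. Under (S1) we take $(u_k)$ weakly null. Under (S3) we take it weakly null and contained in $R$.

For $k\in\mathbb N$ and $0\le\theta\le1$, put
$$\gamma(k+\theta)=(1-\theta)u_k+\theta u_{k+1},\qquad \varphi(k+\theta)=L^{-1}\big((1-\theta)u_k^*+\theta u_{k+1}^*\big).$$
These are continuous paths in the unit balls of $X$ and $X^*$, and $\gamma$ is 2-Lipschitz. With $\kappa=1/(2L)$,
$$\langle\varphi(t),\gamma(t)\rangle\ge\kappa,\qquad \langle\varphi(t),\gamma(t+k)\rangle=0\quad(k=2,3,\dots).\tag{2.2}$$
Under (S1) or (S3), $\gamma(t)\rightharpoonup0$ as $t\to\infty$. These facts remain true, with the same $\kappa$, when $(u_k)$ is replaced by a subsequence. We set
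$$v_k(t)=\gamma(t+k)\ \text{ in case (S2)},\qquad v_k(t)=0\ \text{ in cases (S1) and (S3)}.$$

The next lemma provides feasible test points in directions that $T$ hardly detects.

**Lemma 2.6.** *Let $X$ be separable and infinite-dimensional, and assume (C2). Let $T$ be usco into $L_b$, and let $S$ be l.s.c., closed and satisfy one of (S1)–(S3). Fix $\eta,\epsilon\in(0,1]$ and a countable set $D\subset X$. After passing to a subsequence of $(u_k)$, the following holds.*

*For every $x\in X_1$ and $b\in D$, there are a neighborhood $U$ of $x$ and a number $t_0$ with this property. Suppose that $x'\in U$, $t\ge t_0$, $z\in T(x')$ and $w\in S(x')$. In cases (S1) and (S2), suppose also that*
$$\|w+\eta\gamma(t)+b-x'\|\le2\epsilon.\tag{2.3}$$
*Then for every integer $k\ge2$ there is $y\in S(x')$ with*
$$\|y-w-\eta(\gamma(t)-v_k(t))\|\le6\epsilon,\qquad |z(y-w)|_e\le\epsilon.\tag{2.4}$$

*Proof. Case (S3).* Since $T$ is usco, there is a neighborhood $U$ of $x$ such that $T(U)$ lies within $\|\cdot\|_e$-distance $\epsilon/2$ of a finite set of operators. By Lemma 2.4, $|z\gamma(t)|_e\le\epsilon$ for all $z\in T(U)$ once $t$ is large. Take $y=w+\eta\gamma(t)$.

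*Case (S1).* Suppose that the assertion fails for $x$ and $b$. Then there are $x_m\to x$, $t_m\to\infty$, $z_m\in T(x_m)$ and $w_m\in S(x_m)$ that satisfy (2.3) but admit no $y$ as in (2.4). The sequence $(w_m)$ is bounded. Along a subsequence, $w_m\rightharpoonup w\in S(x)$ and $\|z_m-z\|_e\to0$ for some $z\in T(x)$. Since $\gamma(t_m)\rightharpoonup0$, (2.3) gives $\|w+b-x\|\le2\epsilon$.

Choose $y_m\in S(x_m)$ with $y_m\to w$. Then
$$\limsup_m\|y_m-w_m-\eta\gamma(t_m)\|\le4\epsilon.$$
Also $y_m-w_m\rightharpoonup0$, so $|z_m(y_m-w_m)|_e\to0$ by Lemma 2.4. Thus $y_m$ satisfies (2.4) for large $m$, a contradiction.

*Case (S2).* Let $x_0\in X_1$ and $b\in D$. Put $M=1+\max_{z\in T(x_0)}\|z\|_e$ and $\sigma=\epsilon/(11M)$, and let $B$ be the closed ball with center $x_0-b$ and radius 5. Choose a finite set $\Phi\subset T(x_0)$ and an open neighborhood $U$ of $x_0$ such that, for all $x'\in U$,

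1. $\|x'-x_0\|\le\sigma$;
2. every $z\in T(x')$ satisfies $\|z-z_0\|_e\le\sigma$ for some $z_0\in\Phi$;
3. $|d_{S(x')}-d_{S(x_0)}|<\sigma$ on $B$.

By (C2), $S(x_0)\cap B$ is a finite union of nonempty pieces $E$ such that
$$|z_0(w'-w'')|_e\le\sigma\qquad(w',w''\in E,\ z_0\in\Phi).\tag{2.5}$$
To each piece we attach the 1-Lipschitz function $f_E(v)=d_E(x_0-b-v)$.

For each $b\in D$, retain countably many of the sets $U$ that cover $X_1$. Altogether this leaves countably many functions $f_E$. By Ramsey's theorem for pairs and a diagonal argument, there is a subsequence of $(u_k)$ along which
$$f_E\big(\eta((1-\theta)u_k+\theta u_l)\big)$$
has a limit as $l>k\to\infty$, for each retained $f_E$ and each rational $\theta\in[0,1]$. Define $\gamma$ from this subsequence. The functions $\theta\mapsto f_E(\eta\gamma(k+\theta))$ are 2-Lipschitz, so they converge uniformly on $[0,1]$ as $k\to\infty$. Hence each retained $U$ has a number $t_0$ such that, for its finitely many pieces $E$,
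$$|f_E(\eta\gamma(t+k))-f_E(\eta\gamma(t))|<\epsilon\qquad(t\ge t_0,\ k\in\mathbb N).\tag{2.6}$$

Given $x$ and $b$, take a set $U$ retained for $b$ that contains $x$, together with its data $x_0,\sigma,\Phi,t_0$. Let $x',t,z,w,k$ be as in the statement. By (2.3), $\|w+b-x_0\|\le4$. Property 3 gives $w'\in S(x_0)\cap B$ with $\|w'-w\|<\sigma$. Let $E$ be a piece containing $w'$. Then $f_E(\eta\gamma(t))\le2\epsilon+2\sigma$. By (2.6), there is $w''\in E$ with
$$\|w''+\eta\gamma(t+k)+b-x_0\|<3\epsilon+2\sigma.$$
Property 3 gives $y\in S(x')$ with $\|y-w''\|<\sigma$. Therefore
$$\|y+\eta\gamma(t+k)+b-x'\|\le3\epsilon+4\sigma\le4\epsilon.$$
Together with (2.3), this proves the first inequality in (2.4), and in particular $\|y-w\|\le8$. Finally, property 2 and (2.5) give
$$|z(y-w)|_e\le8\sigma+|z_0(y-w)|_e\le8\sigma+2M\sigma+\sigma\le\epsilon.\qquad∎$$

## 3. Criteria and Characterizations for LP Well-Posedness of (GVQVI)

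We first weaken the hypothesis on $T$ in [8, Theorem 3.3]. The nonemptiness of the approximate solution sets, which is tacit there, is made explicit.

**Theorem 3.1.** *Let $S$ be l.s.c. and closed. Suppose that $T$ is usco into $L_s$, or that $T$ is usco into $L_w$ and (C1) holds. Then (GVQVI) is type I LP well-posed if and only if*
$$\Omega_i(\epsilon)\neq\emptyset\ \text{ for all }\epsilon>0\qquad\text{and}\qquad\lim_{\epsilon\to0}\mu(\Omega_i(\epsilon))=0\tag{3.1}$$
*for $i=1$. It is generalized type I LP well-posed if and only if (3.1) holds for $i=2$.*

*Proof.* Suppose that the problem is well-posed in the sense corresponding to $i$. Then $\overline X$ is nonempty, compact and contained in every $\Omega_i(\epsilon)$. The number $r(\epsilon)=\sup\{d_{\overline X}(x):x\in\Omega_i(\epsilon)\}$ tends to zero, since otherwise some approximating sequence would stay away from $\overline X$. As $\mu(\Omega_i(\epsilon))\le2r(\epsilon)$, we obtain (3.1).

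Conversely, assume (3.1), and let $x_n\in\Omega_i(\epsilon_n)$ with $\epsilon_n\to0$. Such sequences exist. Each $\Omega_i(\epsilon)$ contains all but finitely many terms, so $\mu(\{x_n:n\ge1\})=0$. A subsequence therefore converges to some $x\in X_1$. Since $g$ is continuous and $K$ is closed, $x\in X_0$ for either value of $i$. Lemma 2.5 gives $x\in\overline X$. ∎

For example, let $X\ne\{0\}$, let $Y=H^1(0,1)$ with the pointwise order, and let $T(x)=A(x)+\{z:\|z\|\le1\}$ with $A$ norm continuous. This map is usco into $L_w$, although its values are not compact even in $L_s$.

**Proposition 3.2.** *Let $Y$ be a Banach space in which (C1) fails. Take $X=\mathbb R$ and $X_0=X_1=S(x)=[0,1]$. There is a continuous single-valued map $T:X_1\to L_w$ for which (3.1) holds but (GVQVI) is not LP well-posed.*

*Proof.* By the Eberlein–Šmulian theorem, $Y$ contains a weakly convergent sequence that is separated for $|\cdot|_e$. Taking differences, changing signs and rescaling, we obtain $y_n\rightharpoonup0$ with $\xi(y_n)=1$.

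Put $G(0)=-e$ and $G(1/n)=y_n-e$, and let $G$ be affine between consecutive points $1/n$. Then $G$ is weakly continuous. Define $T(x)h=hG(x)$. We have $\xi(G(1/n))=0$, and hence $\xi(-G(1/n))\ge0$. Thus every $1/n$ is a solution, and (3.1) holds because $[0,1]$ is compact. The limit $0$ is not a solution, since $\xi(G(0))=-1$. ∎

We now turn to the Kuratowski condition itself. Fix a compact set $F\subset X_1$, possibly empty, on which the data are to remain unchanged. Let $\mathcal P$ be the Banach space of pairs $\pi=(p,q)$ of bounded continuous maps $p:X_1\to X^*$ and $q:X_1\to X$ that vanish on $F$, with norm $\max\{\|p\|_\infty,\|q\|_\infty\}$. In case (S3), we let $\mathcal P$ consist only of the pairs with $q=0$.

For $\pi\in\mathcal P$, a *tilt* $A\in L(X,Y)$ and a *shift* $b\in X$, let $P(\pi,A,b)$ denote (GVQVI) with the data
$$x\mapsto T(x)+p(x)\otimes e+A,\qquad x\mapsto S(x)+q(x)+b.$$
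We write $\Lambda_\pi^{A,b}$ and $\Omega_{i,\pi}^{A,b}$ for its approximate solution sets. Thus $x\in\Lambda_\pi^{A,b}(\epsilon)$ means that there are $z\in T(x)$ and $w\in S(x)$ with
$$\begin{gathered}\|w+q(x)+b-x\|\le\epsilon,\\ \xi((z+A)(y-w))+\langle p(x),y-w\rangle\ge-\epsilon(1+\|y-w\|)\quad\text{for all }y\in S(x).\end{gathered}\tag{3.2}$$
Keeping the same $z$ and $w$ shows that
$$\Lambda_{\pi'}^{A',b'}(\epsilon)\subset\Lambda_\pi^{A,b}\big(\epsilon+\|\pi-\pi'\|+\|A-A'\|_e+\|b-b'\|\big).\tag{3.3}$$

**Theorem 3.3.** *Let $X$ be separable and infinite-dimensional, and assume (C2). Let $T$ be usco into $L_b$, and let $S$ be l.s.c., closed and satisfy one of (S1)–(S3). There is a dense $G_\delta$ set $\mathcal G\subset\mathcal P$, independent of $g$ and $K$, such that every $\pi\in\mathcal G$ has the following properties.*

*(a) For every $M>0$,*
$$\lim_{\epsilon\to0}\ \sup_{\|A\|_e\le M,\ b\in X}\mu\big(\Lambda_\pi^{A,b}(\epsilon)\big)=0.$$
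*In particular, the Kuratowski condition in (3.1) holds for all $A$ and $b$ and for $i=1,2$.*

*(b) For every $A\in L(X,Y)$ and $b\in X$, the following are equivalent:*

- *$P(\pi,A,b)$ has a solution;*
- *for $i=1$, or for $i=2$, all the sets $\Omega_{i,\pi}^{A,b}(\epsilon)$ with $\epsilon>0$ are nonempty;*
- *$P(\pi,A,b)$ is LP well-posed in one of the four senses of [8];*
- *$P(\pi,A,b)$ is LP well-posed in all four senses.*

*(c) Let $i\in\{1,2\}$. If $\|A_m-A\|_e\to0$, $b_m\to b$, $\epsilon_m\to0$ and $x_m\in\Omega_{i,\pi}^{A_m,b_m}(\epsilon_m)$, then a subsequence of $(x_m)$ converges to a solution of $P(\pi,A,b)$.*

*Proof.* For $n\in\mathbb N$, let $\mathcal G_n$ be the set of $\pi\in\mathcal P$ for which there is $\epsilon>0$ such that
$$\mu\big(\Lambda_\pi^{A,b}(\epsilon)\big)\le2/n\qquad\text{whenever }\|A\|_e\le n,\ b\in X.\tag{3.4}$$
By (3.3), $\mathcal G_n$ is open. We show that it is dense. The hypotheses on $T$ and $S$ are preserved when an element of $\mathcal P$ is added to the data. It is therefore enough to find, for each $\eta\in(0,1]$, an element of $\mathcal G_n$ of norm at most $\eta$.

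*Step 1: construction of the perturbation.* Put $\epsilon=\kappa\eta^2/(44n)$. Let $D=\{b_1,b_2,\dots\}$ be dense in $X$, and take the paths $\gamma,\varphi$ given by Lemma 2.6. Cover $X_1$ by relatively open sets $V_1,V_2,\dots$ of diameter at most $1/n$, and let
$$\nu(x)=\min\{j:x\in V_j\}.$$

For each $x\in X_1$, choose an open neighborhood $U_x\subset V_{\nu(x)}$ and a number $t_x\ge\nu(x)$ that have the property in Lemma 2.6 for each of $b_1,\dots,b_{\nu(x)}$. Note that $\nu\le\nu(x)$ on $U_x$. Let $(\psi_x)$ be a locally finite partition of unity subordinate to $(U_x)$, and define the continuous function $\tau=\sum_x t_x\psi_x$.

For each $x'\in X_1$, the value $\tau(x')$ is an average of numbers $t_x$ with $x'\in U_x$, so it is at least one of them. It follows that

$(*)$ $\tau(x')\ge\nu(x')$, and the implication in Lemma 2.6 holds at $x'$ for $t=\tau(x')$ and every $b_j$ with $j\le\nu(x')$.

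Put $\alpha(x)=\eta\min\{1,n\,d_F(x)\}$, with $\alpha\equiv\eta$ if $F=\emptyset$. Define
$$p(x)=-\alpha(x)\varphi(\tau(x)),\qquad q(x)=\alpha(x)\gamma(\tau(x)),$$
except that $q=0$ in case (S3). Then $\pi=(p,q)\in\mathcal P$ and $\|\pi\|\le\eta$.

*Step 2: an inequality for the tilt.* Fix $A$ with $\|A\|_e\le n$ and $b\in X$. Choose $j$ with $\|b-b_j\|\le\epsilon$, and let
$$H=\{x\in\Lambda_\pi^{A,b}(\epsilon):\alpha(x)=\eta\}.$$
Take $x\in H$ with $\nu(x)\ge j$. Put $t=\tau(x)$, and let $z,w$ satisfy (3.2). In cases (S1) and (S2), the first line of (3.2) gives (2.3) for $b_j$. By $(*)$, for each integer $k\ge2$ there is $y\in S(x)$ satisfying (2.4).

Write $h=y-w$. From (2.2) and (2.4) we get $\|h\|\le8$ and
$$\xi((z+A)h)\le\epsilon+\eta\,|A(\gamma(t)-v_k(t))|_e+6n\epsilon,\qquad \langle p(x),h\rangle\le-\kappa\eta^2+6\epsilon.$$
Inserting these bounds in the second line of (3.2) yields
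$$\eta\,|A(\gamma(t)-v_k(t))|_e\ge\kappa\eta^2-(16+6n)\epsilon\ge\kappa\eta^2/2.$$
Hence
$$|A(\gamma(t)-v_k(t))|_e\ge\kappa\eta/2\qquad(k=2,3,\dots).\tag{3.5}$$

*Step 3: $\nu$ is bounded on $H$.* Suppose not. Since $\tau\ge\nu$, Step 2 gives a sequence $t_m\to\infty$ of values of $t$ that satisfy (3.5).

In cases (S1) and (S3), $v_k=0$ and $\gamma(t_m)\rightharpoonup0$. Lemma 2.4 gives $|A\gamma(t_m)|_e\to0$, which contradicts (3.5).

In case (S2), write $t_m=k_m+\theta_m$ with $k_m\in\mathbb N$ and $\theta_m\in[0,1)$. Using (C2), pass to a subsequence along which $k_{m+1}\ge k_m+2$, the numbers $\theta_m$ converge, and $(A\gamma(t_m))$ is Cauchy for $|\cdot|_e$. Apply (3.5) with $t=t_m$ and $k=k_{m+1}-k_m$. Since $\gamma$ is 2-Lipschitz,
$$\kappa\eta/2\le|A(\gamma(t_m)-\gamma(t_{m+1}))|_e+2n|\theta_{m+1}-\theta_m|.$$
The right side tends to zero, which is again a contradiction.

Thus finitely many sets $V_j$ cover $H$, and $\mu(H)\le1/n$. The rest of $\Lambda_\pi^{A,b}(\epsilon)$ lies within distance $1/n$ of the compact set $F$, so its Kuratowski measure is at most $2/n$. This proves (3.4), and $\mathcal G_n$ is dense.

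*Step 4: conclusion.* By Baire's theorem, $\mathcal G=\bigcap_n\mathcal G_n$ is a dense $G_\delta$ set. Its definition does not involve $g$ or $K$. Its elements satisfy (a), because the sets $\Lambda_\pi^{A,b}(\epsilon)$ shrink as $\epsilon$ decreases.

The data of $P(\pi,A,b)$ satisfy the hypotheses of Theorem 3.1. A solution belongs to every approximate solution set. Hence (b) follows from (a), Theorem 3.1 and Remark 2.2.

In (c), the inclusion (3.3) gives $x_m\in\Lambda_\pi^{A,b}(\epsilon_m')$ with $\epsilon_m'\to0$. By (a), the sequence is totally bounded. The limit of a convergent subsequence lies in $X_0$, and it is a solution by Lemma 2.5. ∎

The next proposition shows that, for a nonzero separable space $X$, the conclusion of Theorem 3.3 holds for all data with (S2) if and only if $\dim X=\infty$ and (C2) holds.

**Proposition 3.4.** *Let $X\neq\{0\}$ be separable, and suppose that $\dim X<\infty$ or that (C2) fails. Then there are a closed set $X_0=X_1$, a continuous single-valued map $T:X_1\to L_b$, and an l.s.c. closed map $S$ satisfying (S2), with the following property. For $F=\emptyset$ and all $\pi$ in a residual subset of some open ball of $\mathcal P$, the set $\Omega_{1,\pi}^{0,0}(\epsilon)$ is unbounded for every $\epsilon>0$. In particular, both (a) and (b) fail for these $\pi$.*

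*Proof.* If $X=\mathbb R^d$, take $X_1=S(x)=X$ and $T(x)=(\sin x_1,\dots,\sin x_d)\otimes e$. For small $p$, the Poincaré–Miranda theorem gives a zero of $(\sin x_1,\dots,\sin x_d)+p(x)$ in each cube $2\pi k+[-\pi/2,\pi/2]^d$, $k\in\mathbb Z^d$ (here $\pi$ is the usual constant). Each of these zeros is a solution.

Now suppose that an operator $z$ violates (C2). The bounded set $\{\lambda\circ z:\lambda\in C^{*0}\}\subset X^*$ is not totally bounded in norm, since otherwise finite nets of it would show that $z$ satisfies (C2). As $X$ is separable, this set contains a norm-separated sequence that converges weak* to some $\chi\in X^*$. Replace $z$ by a positive multiple of $z-\chi\otimes e$, and discard at most one term of the sequence. We obtain $c\in(0,1)$ and a weak* null sequence $(\chi_n)$ with
$$\|z\|_e\le1,\qquad c<\|\chi_n\|\le1,\qquad \xi(zh)\ge\chi_n(h)\quad(h\in X).$$

Put $c'=c^2/4$. We claim that for every finite set $\Phi\subset X$ and every $\delta>0$ there is $v\in X$ with
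$$\|v\|\le\delta,\qquad \xi(z(f\pm v))\ge c'\delta\quad(f\in\Phi).\tag{3.6}$$
Choose unit vectors $h_n$ with $\chi_n(h_n)>c$, and put
$$v_{nl}=\Big(1+\frac{\chi_n(h_l)}{\chi_n(h_n)}\Big)h_n-h_l.$$
Then $\|v_{nl}\|\le3/c$, $\chi_n(v_{nl})>c$ and $\limsup_{l\to\infty}\chi_l(v_{nl})\le-c$. Take $v=(c\delta/3)v_{nl}$, with first $n$ and then $l$ large. Testing $f+v$ with $\chi_n$ and $f-v$ with $\chi_l$ gives (3.6).

Let $(d_k)$ be dense in the closed unit ball of $X$, and fix $m\in\mathbb N$. Apply (3.6) inductively with $\delta=1/m$ and $\Phi=\{\pm(d_k-s_l^m):l<k\}$, and set $s_k^m=d_k+v$. Then
$$\|s_k^m-d_k\|\le1/m,\qquad \xi(z(s_l^m-s_k^m))\ge c'/m\quad(k\ne l).$$
In particular, $c'/m\le\|s_l^m-s_k^m\|\le4$ for $k\ne l$. Put $M_m=4m/c'$ and $\rho_m=1/(2m(M_m+1))$. The closed balls $B_k^m$ with centers $s_k^m$ and radius $\rho_m$ are uniformly separated, so their union over $k$ is closed.

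Let $X_1=\{x_m:m\in\mathbb N\}$ with $\|x_m\|=m$, and define
$$T(x_m)=M_mz,\qquad S(x_m)=x_m+\bigcup_kB_k^m.$$
The continuity requirements hold because $X_1$ is discrete.

Suppose that $\|(p,q)\|<1$ and $-q(x_m)\in B_k^m$. Then $x_m\in S(x_m)+q(x_m)$. Every $y$ in this set satisfies $y-x_m=s_l^m-s_k^m+r$ for some $l$ and some $r$ with $\|r\|\le2\rho_m$. Hence
$$\begin{aligned}\xi(M_mz(y-x_m))+\langle p(x_m),y-x_m\rangle&\ge M_m\xi(z(s_l^m-s_k^m))-\|s_l^m-s_k^m\|-2\rho_m(M_m+1)\\&\ge-1/m.\end{aligned}$$
So $x_m\in\Omega_{1,\pi}^{0,0}(1/m)$ for $\pi=(p,q)$.

Let $\mathcal O_n$ be the set of pairs in the open unit ball of $\mathcal P$ such that $-q(x_m)\in\operatorname{int}B_k^m$ for some $m\ge n$ and some $k$. This set is open. It is also dense in the ball, because for any large $m$ it can be reached by changing the single value $q(x_m)$ by at most $2/m$. The set $\bigcap_n\mathcal O_n$ has the required property. The last assertion follows from Theorem 3.1. ∎

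Lower semicontinuity and closedness of $S$ alone do not suffice in Theorem 3.3, even for scalar problems with convex constraints in Hilbert space.

**Example 3.5.** Let $X=\ell^2$ with orthonormal basis $f_0,f_1,\dots$, and let $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$. Give
$$\Delta=\{(a,c)\in X\times[-1,1]:\|a-f_0\|\le1/2\}$$
the weak topology, so that it is compact and convex. The map
$$\iota(a,c)=cf_1+\sum_{k\ge0}2^{-k}\langle a,f_k\rangle f_{k+2}$$
is an affine homeomorphism of $\Delta$ onto a norm compact set. Let $X_0=X_1=\iota(\Delta)+\mathbb Rf_0$. For $x=\iota(a,c)+sf_0$, put
$$T(x)=f_0,\qquad S(x)=\{y:\langle a,y-x\rangle\ge c\}.$$

If $x_n\to x$, then $a_n\rightharpoonup a$ and $c_n\to c$, so $S$ is closed. For $y\in S(x)$, the points $y+2\max\{0,c_n-\langle a_n,y-x_n\rangle\}f_0$ belong to $S(x_n)$ and tend to $y$. Thus $S$ is l.s.c.

Let $\|(p,q)\|\le1/2$ and $s\in\mathbb R$. With $x=\iota(a,c)+sf_0$, the formula
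$$(a,c)\mapsto\big(f_0+p(x),\,-\langle f_0+p(x),q(x)\rangle\big)$$
defines a continuous map of $\Delta$ into itself. It has a fixed point by the Schauder–Tychonoff theorem. At that point $T(x)+p(x)=a$ and $S(x)+q(x)=\{y:\langle a,y-x\rangle\ge0\}$, so $x$ solves $P((p,q),0,0)$. Since $s$ is arbitrary, the solution set is unbounded for every such perturbation.

**Remark 3.6.** (i) Theorem 3.3 does not assert solvability at a prescribed parameter. However, for every $\pi$, each point $x\in X_0$ solves some problem $P(\pi,A,b)$. Indeed, choose $z\in T(x)$ and $w\in S(x)$, and put $A=-z-p(x)\otimes e$ and $b=x-w-q(x)$.

(ii) If $F$ is a nonempty compact subset of $\overline X$, its points solve $P(\pi,0,0)$ for all $\pi\in\mathcal P$. Every solvable problem covered by Theorem 3.3 is therefore a uniform limit of LP well-posed problems that keep these solutions and remain LP well-posed at every solvable tilt and shift.

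(iii) The Kuratowski measure in (a) cannot be replaced by the diameter, even if $F=\emptyset$. Take $X_0=X_1=\{x_1,x_2\}$, $T=0$, $S(x_1)=X$ and $S(x_2)=\{x_2\}$. Both points solve the problem with $A=-p(x_1)\otimes e$ and $b=-q(x_2)$.

(iv) In cases (S1) and (S2) the translations $q$ are needed, as $X_1=X$ and $S(x)=\{x\}$ show. We do not know whether separability of $X$ can be dropped.
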